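# A SHORT CONVERGENCE PROOF FOR A RELAXED PROJECTION METHOD FOR SPLIT EQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Ma, Shi and Chen recently proposed a relaxed projection method for the split equality problem in real Hilbert spaces. We give a short, self-contained proof that, if the problem is consistent and the subgradients used are bounded, the iterates converge weakly to a solution. This solution is the norm limit of the projections of the iterates onto the solution set. The proof rests on one identity and covers a larger parameter range than the original theorem. Under the same assumptions it gives strong convergence of the Halpern-type variant. Boundedness of the subgradients is automatic in finite dimensions but is missing from the original statement, and we show by a counterexample that it cannot be omitted.

**Keywords** Split equality problem, relaxed projection method, subgradient extragradient method, weak convergence.

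**MSC(2010)** 47J25, 65K15, 90C25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The *split equality problem* (SEP) of Moudafi [11] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [5]. Put

$$H=H_1\times H_2,\qquad S=C\times Q,\qquad G=[A,-B],\qquad L=\|G^*G\|.$$

The solution set of (1.1) is $\Gamma=S\cap\ker G$. Throughout the paper we assume that $\Gamma\neq\emptyset$.

Projections onto $C$ and $Q$ may be expensive. Suppose that $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and everywhere subdifferentiable. Following Fukushima [7], Yang [16] and Moudafi [11], one then replaces $S$ at the point $w_k=(x_k,y_k)$ by $S_k=C_k\times Q_k\supseteq S$, where

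$$C_k=\{x: c(x_k)\le\langle\xi_k,x_k-x\rangle\},\qquad Q_k=\{y: q(y_k)\le\langle\eta_k,y_k-y\rangle\},$$

with $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(y_k)$.

Censor, Gibali and Reich [6] replaced the second projection of Korpelevich's extragradient method [9] by a projection onto a half-space. See also Anh [1] for relaxed projection methods for variational inequalities. For the SEP, Wang, Ma, Shi and Chen [14] studied the iteration

$$\begin{cases}u_k=P_{S_k}(w_k-\lambda_kG^*Gw_k),\\ w_{k+1}=P_{T_k}(w_k-\nu\lambda_kG^*Gu_k),\end{cases}$$

where $T_k=\{z:\langle w_k-\lambda_kG^*Gw_k-u_k,\,z-u_k\rangle\le\gamma_k\|w_k-u_k\|^2\}$. Their main result [14, Theorem 3.1] asserts that $\{w_k\}$ and $\{u_k\}$ converge weakly to the same solution.

Their proof follows the pattern of [6]. It expands the inequality for the projection onto $T_k$ and balances the cross terms by Young's inequality. It then passes to the limit in a variational inequality equivalent to the SEP and applies two lemmas on Fejér monotone sequences.

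We argue differently. A single identity shows that $w_{k+1}$ is closer to $u_k$ than $w_k$ is. A descent inequality follows at once, and since it contains $\|Gu_k\|^2$, no variational inequality is needed. Deriving descent from such a relative error bound is the principle of the hybrid proximal extragradient method of Solodov and Svaiter [13], which Monteiro and Svaiter [10] applied to Korpelevich's method. Our contribution is the identity (3.6), which gives the bound directly from the update formula.

The statement printed in [14] needs two corrections in infinite dimensions. Proposition 5.1 shows that it is false without either of them.

1. It places no bound on $\xi_k$ and $\eta_k$, and its proof passes to the limit as though $S_k=S$. We assume that these subgradients are bounded, as is customary for such methods [2, 11].
2. It identifies the limit as $\lim P_Sw_k$. This is a misprint for the norm limit $\lim P_\Gamma w_k$, which is what the proof in [14] treats.

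In finite dimensions our theorem contains the printed statement as it stands.

Section 2 collects the elementary facts we need. Section 3 proves weak convergence, and Section 4 treats the Halpern-type algorithm. Section 5 contains examples concerning the hypotheses and is not used in the convergence proofs.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Every bounded sequence in $H$ has a weakly convergent subsequence. The projection onto a nonempty closed convex set $K$ satisfies

$$\langle w-P_Kw,\;P_Kw-p\rangle\ge0,\qquad w\in H,\ p\in K. \tag{2.1}$$

The following lemma is classical; see Opial [12] and Bauschke and Borwein [2]. One computation gives both of its conclusions.

**Lemma 2.1.** *Suppose that $\{\|w_k-p\|\}$ is nonincreasing for every $p\in\Gamma$, and that every weak cluster point of $\{w_k\}$ lies in $\Gamma$. Then there is $w^*\in\Gamma$ with $w_k\rightharpoonup w^*$ and $P_\Gamma w_k\to w^*$.*

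**Proof.** The sequence is bounded. Let $w^*$ be any weak cluster point, and put $\rho(p)=\lim_k\|w_k-p\|^2$ for $p\in\Gamma$. Expanding $\|(w_k-w^*)+(w^*-p)\|^2$ along a subsequence converging weakly to $w^*$ gives $\rho(p)=\rho(w^*)+\|w^*-p\|^2$. Hence

$$\rho(w^*)+\|w^*-P_\Gamma w_k\|^2=\rho(P_\Gamma w_k)\le\|w_k-P_\Gamma w_k\|^2\le\|w_k-w^*\|^2\to\rho(w^*).$$

Thus $P_\Gamma w_k\to w^*$. In particular the weak cluster point is unique, so $w_k\rightharpoonup w^*$. □

## 3. The relaxed projection algorithm and its weak convergence

We assume that, for some $b,\varepsilon>0$ and all $k$,

$$0<\nu\le1,\qquad \lambda_k\ge b,\qquad \gamma_k\ge0,\qquad \gamma_k+\lambda_kL\le1-\varepsilon. \tag{3.1}$$

**Algorithm 1** (Relaxed projection algorithm [14]).

**Step 0.** Choose $w_0\in H$ and set $k=0$.

**Step 1.** Choose $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(y_k)$, where $w_k=(x_k,y_k)$, and compute

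$$u_k=P_{S_k}(w_k-\lambda_kG^*Gw_k),\qquad n_k=w_k-\lambda_kG^*Gw_k-u_k.$$

**Step 2.** Compute

$$v_k=w_k-\nu\lambda_kG^*Gu_k,\qquad d_k=\langle n_k,v_k-u_k\rangle-\gamma_k\|w_k-u_k\|^2,\qquad z_k=v_k-t_kn_k,$$

where $t_k=d_k/\|n_k\|^2$ if $d_k>0$, and $t_k=0$ otherwise.

**Step 3.** Set $w_{k+1}=z_k$, increase $k$ by one and go to Step 1.

Note that $d_k>0$ forces $n_k\ne0$, so Step 2 is well defined.

**Remark 3.1.** In [14] it is assumed that $\{\lambda_k\}$ converges and that

$$\begin{gathered}0<\nu<\min\{1,1/L\},\qquad 0<a<1-\nu L,\qquad 0<b<\lambda_k<\min\{1/L,\sqrt{\nu/(2L)}\},\\ 0<2\gamma_k<\min\{1-\lambda_k^2L^2,\;1-\nu L-a\}.\end{gathered} \tag{3.2}$$

These conditions imply (3.1) with $\varepsilon=a/2$. Indeed, $\lambda_kL\le\frac12(1+\lambda_k^2L^2)<\frac12+\frac14\nu L$, so $\gamma_k+\lambda_kL<1-a/2$.

The next two lemmas use only Steps 1 and 2, so they hold for an arbitrary sequence $\{w_k\}$ in $H$. Put

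$$\sigma_k=\nu\varepsilon\|w_k-u_k\|^2+2\nu b\|Gu_k\|^2 .$$

**Lemma 3.1.** *Under (3.1), for every $k$ and every $p\in\Gamma$,*

$$\|z_k-u_k\|^2\le(1-\nu\varepsilon)\|w_k-u_k\|^2, \tag{3.3}$$

$$\|z_k-p\|^2\le\|w_k-p\|^2-\sigma_k. \tag{3.4}$$

**Proof.** Drop the index $k$, and put $e=w-u$ and $f=z-u$. By Step 2, $t\ge0$ and $\langle n,f\rangle\le\gamma\|e\|^2$, with equality if $t>0$. Whether $t=0$ or $t>0$, it follows that

$$(\nu-t)\langle n,f\rangle\le\nu\gamma\|e\|^2. \tag{3.5}$$

Substituting $\lambda G^*Gu=e-n-\lambda G^*Ge$ into $f=e-\nu\lambda G^*Gu-tn$ gives

$$f=(1-\nu)e+\nu\lambda G^*Ge+(\nu-t)n. \tag{3.6}$$

Take the inner product with $f$, and use (3.5) and (3.1):

$$\|f\|^2\le(1-\nu+\nu\lambda L)\|e\|\|f\|+\nu\gamma\|e\|^2\le(1-\nu\varepsilon)\max\{\|e\|^2,\|f\|^2\}.$$

This rules out $\|f\|>\|e\|$, and (3.3) follows.

Since $p\in S_k$, (2.1) gives $\langle n,u-p\rangle\ge0$. As $w-z=\nu\lambda G^*Gu+tn$ and $Gp=0$, we obtain

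$$\|w-p\|^2-\|z-p\|^2=\|e\|^2-\|f\|^2+2\langle w-z,u-p\rangle\ge\nu\varepsilon\|e\|^2+2\nu\lambda\|Gu\|^2\ge\sigma.\qquad\square$$

**Lemma 3.2.** *Assume (3.1), and let $\{\xi_k\}$ and $\{\eta_k\}$ be bounded. If $w_k\rightharpoonup\bar w$ and $\sigma_k\to0$ along a subsequence, then $\bar w\in\Gamma$.*

**Proof.** Along the subsequence, $w_k-u_k\to0$ and $Gu_k\to0$, so $G\bar w=0$. Write $\bar w=(\bar x,\bar y)$ and take $\xi\in\partial c(\bar x)$. Since $u_k\in S_k$,

$$c(\bar x)+\langle\xi,x_k-\bar x\rangle\le c(x_k)\le\|\xi_k\|\|w_k-u_k\|\to0 .$$

Hence $c(\bar x)\le0$. In the same way $q(\bar y)\le0$. □

**Theorem 3.1.** *Assume that $\Gamma\ne\emptyset$, that (3.1) holds, and that $\{\xi_k\}$ and $\{\eta_k\}$ are bounded. Then the sequences $\{w_k\}$ and $\{u_k\}$ of Algorithm 1 converge weakly to the same point $w^*\in\Gamma$, and $P_\Gamma w_k\to w^*$.*

**Proof.** By (3.4), $\{\|w_k-p\|\}$ is nonincreasing for every $p\in\Gamma$, and $\sigma_k\to0$. By Lemma 3.2, every weak cluster point of $\{w_k\}$ lies in $\Gamma$. Now apply Lemma 2.1 and use $w_k-u_k\to0$. □

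**Remark 3.2.** (i) By (3.4), $\{w_k\}$ is bounded whatever the subgradients are. The hypothesis on $\xi_k,\eta_k$ therefore holds if $\partial c$ and $\partial q$ are bounded on bounded sets. This is always so when $H$ is finite-dimensional, and in that case also $P_Sw_k\to P_Sw^*=w^*$.

(ii) If one uses $S_k=S$, no hypothesis on subgradients is needed. Lemma 3.1 is unchanged, and in Lemma 3.2 we have $\bar w\in S$ because $u_k\in S$.

(iii) In [14] the algorithm stops when $u_k=w_k$. In that case $w_k\in S_k$ gives $w_k\in S$, and Lemma 3.1 gives $z_k=w_k$ and $Gw_k=0$. So $w_k\in\Gamma$ and Algorithm 1 stays at $w_k$. Omitting the test changes nothing.

## 4. The Halpern-type algorithm and its strong convergence

The second algorithm of [14] adds an anchor in the manner of Halpern [8]. As in the proof of [14, Theorem 4.1], we consider the iteration without termination.

**Algorithm 2** (Halpern-type relaxed projection algorithm [14]). Fix $w\in H$ and $\{\alpha_k\}\subseteq[0,1]$. Run Algorithm 1 with the update in Step 3 replaced by

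$$w_{k+1}=\alpha_kw+(1-\alpha_k)z_k .$$

**Theorem 4.1.** *Assume that $\Gamma\ne\emptyset$, that (3.1) holds, and that $\{\xi_k\}$ and $\{\eta_k\}$ are bounded. If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then the sequence $\{w_k\}$ of Algorithm 2 converges strongly to $w^*=P_\Gamma w$.*

The proof uses a known device: the descent term is absorbed into the perturbation in the recursion of Xu [15].

**Proof.** Put $\rho_k=\|w_k-w^*\|^2$. By (3.4) and convexity, $\rho_{k+1}\le\max\{\|w-w^*\|^2,\rho_k\}$, so $\{w_k\}$ and $\{z_k\}$ are bounded. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (3.4) give

$$\rho_{k+1}\le(1-\alpha_k)\rho_k+\beta_k,\qquad \beta_k=2\alpha_k\langle w-w^*,w_{k+1}-w^*\rangle-(1-\alpha_k)\sigma_k .$$

Fix $\delta>0$, and suppose that $\beta_k>\delta\alpha_k$ along a subsequence. Along it we have $\sigma_k=O(\alpha_k)\to0$ and $2\langle w-w^*,w_{k+1}-w^*\rangle>\delta$. By (3.3), also

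$$\|w_{k+1}-w_k\|\le\alpha_k\|w-z_k\|+2\|w_k-u_k\|\to0.$$

Pass to a further subsequence with $w_k\rightharpoonup\bar w$. Then $2\langle w-w^*,\bar w-w^*\rangle\ge\delta$, while $\bar w\in\Gamma$ by Lemma 3.2. This contradicts (2.1).

Hence $\rho_{k+1}-\delta\le(1-\alpha_k)(\rho_k-\delta)$ for all large $k$. Since $\sum_k\alpha_k=\infty$, we get $\limsup_k\rho_k\le\delta$, and $\delta$ was arbitrary. □

## 5. Examples

### 5.1. The parameter bound

One cannot take $\varepsilon=0$ in (3.1). Let $H_1=H_2=H_3=\mathbb R$, $A=B=I$ and $c=q=|\cdot|$, so that $L=2$ and $\Gamma=\{0\}$. Take $w_0=(1,-1)$, $\lambda_k=\lambda\in(0,\frac12)$ and $\gamma_k=1-2\lambda$. Then $S_0=(-\infty,0]\times[0,\infty)$, $u_0=0$, $v_0=w_0$ and $d_0=0$. Thus $w_k=w_0\notin\Gamma$ for all $k$.

### 5.2. The two corrections

Bauschke, Chen and Wang [3] showed that a subgradient projector need not satisfy the demiclosedness principle. Here we need a failure along an actual run of Algorithm 1. We place the iterates on the Gaussian curve used by Bauschke and Tung [4].

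**Proposition 5.1.** *For each of the following there are a consistent SEP with continuous convex $c$ and $q$, parameters satisfying (3.2) with $\lambda_k$ constant, and a run of Algorithm 1 with the stated property.*

*(i) The sequence $\{w_k\}$ converges weakly to a point outside $S$.*

*(ii) The sequences $\{\xi_k\}$ and $\{\eta_k\}$ are bounded, but $\{P_Sw_k\}$ has no norm limit.*

**Proof.** We first prove (i). The function $q$ will drive the iterates along the curve, while $c$ will be so steep that its half-spaces barely affect them.

*The path.* Define $\phi(s)\in L^2(\mathbb R)$ by $\phi(s)(r)=\pi^{-1/4}\exp(-(r-2s)^2/2)$. Then $\langle\phi(s),\phi(s')\rangle=\exp(-(s-s')^2)$, and $\phi(s)\rightharpoonup0$ as $s\to\infty$. In $E=L^2(\mathbb R)\times\mathbb R$ put $\zeta(s)=(\phi(s),1/s)$ for $s\ge1$. The functions $\zeta,\zeta',\zeta''$ are bounded, and $\|\zeta'(s)\|^2=2+s^{-4}$.

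We number the iterates from a large integer $N$. For $k\ge N$ put

$$s_k=\ln\ln k,\qquad h_k=s_{k+1}-s_k,\qquad y_k=\zeta(s_k),\qquad g_k=(\phi(s_k),0),$$

$$m_k'=h_k^2g_k,\qquad m_k=10(y_k-y_{k+1})-m_k'.$$

The sequence $h_k$ decreases, $h_k\sim1/(k\ln k)$, and $y_k\rightharpoonup0$. Taylor's formula gives

$$m_k=-10h_k\zeta'(s_k)+O(h_k^2),\qquad\|m_k\|^2\sim200h_k^2. \tag{5.1}$$

Finally, let $p_0=(0,-1)\in E$.

*The function $q$.* Let $\theta=19/21$ and $\psi_j(y)=\|m_j\|^2+\langle m_j,y-y_j\rangle$. We claim that, for $N$ large,

$$\psi_j(y_k)\le0\quad(k\ge j+40),\qquad\quad\theta^j\psi_j(y_k)\le\theta^k\psi_k(y_k)\quad(j,k\ge N). \tag{5.2}$$

Let $k\ge j+40$, so that $\tau=s_k-s_j\ge35h_j$. Computing $\langle\zeta'(s_j),y_k-y_j\rangle$ and using (5.1), we find

$$\frac{\psi_j(y_k)}{10h_j}\le21h_j-2\tau\exp(-\tau^2)-\frac{\tau}{s_j^3(s_j+\tau)}+O(h_j\min\{\tau,1\}).$$

For $\tau\le1$ the right side is at most $(0.6-0.7+O(h_j))\tau<0$. For $\tau>1$ it is at most $O(h_j)-s_j^{-3}(s_j+1)^{-1}<0$. Since $\psi_k(y_k)=\|m_k\|^2>0$, this proves both parts of (5.2) when $k\ge j+40$.

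Now let $j=k+i$ with $i>-40$ and $i\neq0$. For each of the finitely many negative $i$, (5.1) gives $\psi_j(y_k)/\|m_k\|^2\to1+i/10$ as $k\to\infty$. For $i>0$ we have $\|y_k-y_j\|\le ih_k\|\zeta'(s_k)\|$ and $h_j\le h_k$. The Cauchy–Schwarz inequality then gives

$$\psi_j(y_k)/\|m_k\|^2\le(1+o(1))(1+i/10),$$

uniformly in $i>0$. The quantity $\theta^i(1+i/10)$ is nonpositive for $i\le-10$, increases for integers $-10\le i\le0$, and decreases for integers $i\ge0$. So it is at most $209/210$ for $i\ne0$, and (5.2) follows.

Define $q=\sup_j\theta^j\psi_j$, a Lipschitz convex function. By (5.2), the supremum at $y_k$ is attained for $j=k$. We may therefore take $\eta_k=\theta^km_k$, which gives $Q_k=\{\psi_k\le0\}$ and $P_{Q_k}y_k=y_k-m_k$. Letting $k\to\infty$ in the first part of (5.2) gives $\psi_j(0)\le0$. The last coordinate of $m_j$ is positive, so $q(p_0)\le0$.

*The function $c$.* For $x\in E$ put

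$$c(x)=\max\Big\{1-\langle p_0,x\rangle,\ \sup_j\big[2+2h_j^{-2}(\langle g_j,x\rangle-1)\big]\Big\}.$$

Since $g_j\rightharpoonup0$ and $\|g_j\|=1$, the $j$th bracket tends to $-\infty$ uniformly on every ball of radius $1/2$. Thus $c$ is locally a maximum of finitely many continuous affine functions, so it is convex, continuous and subdifferentiable.

We have $c(p_0)=0$ and $c(0)=1$. Also $c(y_k)=2$, and this value is attained for $j=k$. We take $\xi_k=2h_k^{-2}g_k$, which gives $C_k=\{x:\langle g_k,x\rangle\le1-h_k^2\}$ and $P_{C_k}y_k=y_k-m_k'$.

*The problem.* Let $D=\operatorname{diag}(2^{-i})_{i\ge1}$ on $\ell^2$, and set

$$H_1=H_3=E\times\ell^2,\qquad H_2=E,\qquad A(x,\chi)=(x,D^{1/2}\chi),\qquad By=(y,0).$$

Regard $c$ as a function on $H_1$ that does not depend on $\chi$, and write points of $H$ in the order $(x,y,\chi)$. Then $G^*G(x,y,\chi)=(x-y,\,y-x,\,D\chi)$ and $L=2$. Moreover $(p_0,p_0,0)\in\Gamma$ and $0\notin S$. With $\nu=2/5$, $\lambda_k=1/4$, $a=1/10$ and $b=1/5$, conditions (3.2) reduce to $0<\gamma_k<1/20$.

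*The run.* For a constant $M>0$ define

$$\chi_N=(M/i)_{i\ge1},\qquad\chi_{k+1}=\chi_k-\tfrac1{10}D(I-\tfrac14D)\chi_k,\qquad w_k=(y_k,y_k,\chi_k).$$

Every coordinate of $\chi_k$ decreases to $0$, so $w_k\rightharpoonup0$. It remains to choose $M$ and $\gamma_k$ so that Algorithm 1 maps $w_k$ to $w_{k+1}$. Steps 1 and 2 give

$$n_k=(m_k',m_k,0),\qquad u_k=(y_k-m_k',\ y_k-m_k,\ \chi_k-\tfrac14D\chi_k),\qquad v_k-\tfrac15n_k=w_{k+1}.$$

The $i$th coordinate of $\chi_k$ is at least $(1-2^{-i})^kM/i$. Choosing $i$ with $2k\le2^i<4k$, we get

$$\|D\chi_k\|\ge \frac{M}{8k\log_2(4k)}.$$

Since $\|n_k\|=O(1/(k\ln k))$, we can fix $M$ so that $\|w_k-u_k\|\ge\frac14\|D\chi_k\|\ge5\|n_k\|$ for all $k\ge N$. Now set

$$\gamma_k=\frac{\langle n_k,w_{k+1}-u_k\rangle}{\|w_k-u_k\|^2}=\frac{\|n_k\|^2-\frac1{10}\|m_k+m_k'\|^2}{\|w_k-u_k\|^2}\in\Big(0,\frac1{25}\Big].$$

Then $d_k=\langle n_k,v_k-w_{k+1}\rangle=\frac15\|n_k\|^2>0$. Hence $t_k=1/5$ and $z_k=w_{k+1}$, which proves (i).

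For (ii), repeat the construction with $c\equiv0$, $\xi_k=0$ and $m_k'=0$. The estimates (5.1) and (5.2) still hold, and $\{\eta_k\}$ is bounded. Now $C=H_1$, so the first component of $P_Sw_k$ is $y_k$. Since $y_k\rightharpoonup0$ and $\|y_k\|\ge1$, there is no norm limit. □

## 6. Conclusion

The identity (3.6) reduces the analysis of both algorithms of [14] to the descent inequality (3.4). For a consistent SEP with bounded subgradients and parameters satisfying (3.1), this gives weak convergence of Algorithm 1. If also $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, it gives strong convergence of Algorithm 2. In Theorem 3.1 one cannot allow $\varepsilon=0$, and in infinite dimensions one cannot omit the bound on the subgradients.
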